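# When Does the MCP-Bandit Make the Oracle's Decisions? A Sharp Forgetting Threshold for Two Arms and Elliptical Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough data, the minimax concave penalized (MCP) estimator equals least squares on the true support. We ask whether a bandit policy inherits this property: does it eventually make exactly the same decisions as the same algorithm told the support? We study two arms with a common support of size $s\ge3$, independent Gaussian noise, and bounded covariates that satisfy a compatibility condition and a density condition. Sample $i$ receives weight $\exp\{\log^p(i+1)\}$ with $0\le p<1$, so $p=0$ is the usual MCP-Bandit. When the significant covariates are elliptically distributed, the answer changes at
$$p^*=1-\frac{2}{3s-4}.$$
For $p>p^*$, the two runs almost surely disagree only finitely often. For $p<p^*$, they disagree infinitely often with positive probability, and this remains true if the MCP-Bandit is replaced by any policy that can deviate from the support-aware run. The leading term of the regret does not depend on $p$. For other symmetric covariate laws we give two explicit thresholds. The case $p=p^*$ remains open.

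## 1. Introduction

The MCP-Bandit algorithm of Wang, Wei and Yao [2018] rests on the strong oracle property. Its estimator, computed by a 2-step weighted Lasso (2sWL), coincides with high probability with the estimator that knows the significant covariates. It is tempting to conclude that the algorithm eventually treats every user as it would have done had it known those covariates from the start.

This does not follow, because a bandit chooses its own data. Suppose the algorithm and its support-aware counterpart treat one early user differently. From then on they hold different samples, so their estimates differ even after the support is found. A later user may fall between their decision boundaries, which makes the samples differ further. The question is whether this chain of disagreements ends.

In the two-armed model of §3, we show that the answer depends on how fast old samples are discounted. Without discounting, the chain can continue forever. A discount too slow to affect the leading term of the regret can end it almost surely. For elliptical covariates we find the critical exponent of this discount (Theorem 1). Below it, the failure is shared by every policy that ever deviates from the support-aware run (Theorem 2).

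The exponent has a heuristic explanation, which the proofs do not use. In logarithmic time, the scaled gap between the two boundaries resembles a squared Bessel process of dimension $s-2$, pulled toward zero at rate $\alpha\approx(\log t)^{p-1}$. It is of order one for a fraction $\alpha^{(s-2)/2}$ of the time. From there, a disagreement leaves a gap smaller than $\alpha$ with probability $\alpha^{s-1}$, and the discount can erase such a gap before the next disagreement. The chain therefore dies at rate $\alpha^{(3s-4)/2}$. The integral of this rate diverges when $p>p^*$ and converges when $p<p^*$.

## 2. Literature Review

This work is related to linear bandits with covariates. Goldenshluger and Zeevi [2013] combine forced sampling with a screening step, and Bastani and Bayati [2020] extend this design to the Lasso. Wang, Wei and Yao [2018] use the MCP and state a regret bound of $O(s^2(s+\log d)\log T)$. Ariu, Abe and Proutière [2022] give $O(\log d+\log T)$ for fixed $s$ under a minimum signal condition. Liu and Song [2025] remove that condition and determine the minimax regret up to a factor $\log s$. These papers bound regret up to constant factors. We compare the decisions themselves, and also obtain an additive comparison of regrets. Our constants depend on the smallest coefficient, so we make no minimax claim.

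The second related area is penalized estimation. The MCP is due to Zhang [2010]. Fan, Xue and Zou [2014] prove the strong oracle property of its local linear approximation, and our Lemma 1 is a variant of their result. Lemma 2 follows the forced-sampling argument of the papers above. We prove both under our own tuning.

Discounting is normally used to track changing parameters (Garivier and Moulines [2011]; Russac, Vernade and Cappé [2019]), whereas our parameters are fixed. Replicable bandits (Esfandiari et al. [2023]) are designed to repeat their actions under independent reward draws, whereas our two runs share rewards and differ in what they know. Our Lyapunov functions follow the method of Lamperti [1960]. The ratio of total to radial variance used below also governs the recurrence of zero-drift random walks (Georgiou et al. [2016]). We know of no earlier threshold for the eventual agreement of two bandit runs.

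## 3. Model Settings

Users arrive with i.i.d. covariates $x_t\in\mathbb R^d$. Arm $k\in\{1,2\}$ has reward $R_{t,k}=x_t^\top\beta_k+\epsilon_{t,k}$. A policy sees $x_t$, chooses $A_t$, and observes only $R_{t,A_t}$. Its regret in round $t$ is $r_t=\max_kx_t^\top\beta_k-x_t^\top\beta_{A_t}$. Policies are compared on the same covariates and noise.

Let $\mathcal F_t$ contain all variables through round $t$, together with any external randomization. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and $\|\cdot\|$ for the Euclidean or operator norm. Three assumptions hold throughout.

**A.1** (Parameters and noise) We have $\|x_t\|_\infty\le x_{\max}$. The $\epsilon_{t,k}$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. The vectors $\beta_1\ne\beta_2$ have the same support $S$, of size $s\ge3$.

Call a matrix $\Psi$ *$\rho$-compatible* if $\|u_S\|_1^2\le\rho\,u^\top\Psi u$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$. Let $\mathcal U_1=\{x:x^\top(\beta_1-\beta_2)>h\}$ and $\mathcal U_2=-\mathcal U_1$.

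**A.2** (Compatibility) For some $h,\phi>0$, both matrices $\mathbb E[xx^\top\mathbf 1\{x\in\mathcal U_k\}]$ are $(s/\phi^2)$-compatible.

Put $\Sigma=\mathbb E[x_Sx_S^\top]$, $\bar x=\Sigma^{-1/2}x_S$ and $\Delta=\Sigma^{1/2}(\beta_1-\beta_2)_S$. The optimal decision boundary is $H=\Delta^\perp\subset\mathbb R^s$. It has dimension $m=s-1$, and $\Pi$ denotes the orthogonal projection onto it.

**A.3** (Density) The vector $\bar x$ has an even, bounded density $f$. This density is bounded below by a positive constant near the origin, and is continuous at almost every point of $H$ (for Lebesgue measure on $H$).

The covariates are called *elliptical* if $f$ is radial. For example, A.2 and A.3 hold for small $h$ when $x_S$ is uniform on a centered ellipsoid or cube and the other coordinates are independent, centered and uniform.

For nonzero $z\in H$, with $\hat z=z/\|z\|$, define
$$\nu(z)=\frac{\int_H|y^\top\hat z|\,\|y\|^2f(y)\,dy}{\int_H|y^\top\hat z|^3f(y)\,dy},\qquad p_\pm=1-\frac1{s-2+\nu_\pm},\tag{1}$$
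where $\nu_-=\min\nu$ and $\nu_+=\max\nu$. Compactness and $m\ge2$ give $1<\nu_-\le\nu_+<\infty$, so $1/2<p_-\le p_+<1$.

## 4. Weighted MCP-Bandit Algorithm

### 4.1 Parameter estimation

Given samples $(x_i,R_i)$ with weights $v_i$ of total $n$, let $\mathcal L(\beta)=\frac1{2n}\sum_iv_i(R_i-x_i^\top\beta)^2$. The *oracle estimator* minimizes $\mathcal L$ over vectors supported on $S$. The *2sWL estimator* with parameters $(\lambda,a)$ is computed in two steps:

1. Let $\check\beta$ minimize $\mathcal L(\beta)+\lambda\|\beta\|_1$.
2. Minimize $\mathcal L(\beta)+\sum_j(\lambda-|\check\beta_j|/a)_+|\beta_j|$.

Ties between minimizers are broken by a fixed measurable rule, and an empty sample gives the estimate zero.

### 4.2 Algorithm and main results

Fix $p\in[0,1)$ and set $w_i=\exp\{\log^p(i+1)\}$. Let $\mathcal T_1,\mathcal T_2$ be disjoint deterministic sets of forced rounds, with union $\mathcal T$. All other rounds are *free*. We require $|\mathcal T\cap[t]|=O(\log t)$ and, for some $t_0$ and all $t\ge t_0$,
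$$|\mathcal T_k\cap[t]|\ge q\log(dt),\qquad|\mathcal T\cap[t]|\le t/4 .$$
Blocks of order $q\log d$ pulls at doubling times satisfy this with $t_0=O(\log d)$.

**MCP-Bandit, round $t+1$.**

1. If $t+1\in\mathcal T_k$, choose arm $k$.
2. Otherwise, compute each arm's 2sWL estimate from its forced samples, with unit weights and $\lambda=\Lambda\sqrt{\log(dt)/|\mathcal T_k\cap[t]|}$. If one predicted reward exceeds the other by more than $h/2$, choose that arm.
3. Otherwise, compute each arm's 2sWL estimate from all its samples, with $v_i=w_i/w_t$ and $\lambda=\Lambda\sqrt{\log(dt)/t}$. Choose the larger predicted reward, with ties going to arm 1.

**Oracle-Bandit** is the same algorithm, with the same $p$, in which the oracle estimator replaces every 2sWL estimator.

We set $\rho=20s/\phi^2$ and take $a\ge18\rho$. We then take $\Lambda$ large in terms of $(\rho,x_{\max},\sigma)$, and $q\ge1$ large in terms of these quantities, $\Lambda$ and $h$. The tuning does not depend on $p$ or on $\beta_{\min}=\min_{k,\,j\in S}|\beta_{k,j}|$.

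Let $D_T$ be the number of rounds up to $T$ in which the two runs choose different arms.

**Theorem 1.** *Assume A.1–A.3 and the tuning above.*

*(i) If $p>p_+$, then $D_\infty<\infty$ almost surely.*

*(ii) If $p<p_-$, and in particular if $p=0$, then $\mathbb P(D_\infty=\infty)>0$.*

*For elliptical covariates, $p_-=p_+=1-2/(3s-4)$.*

**Theorem 2.** *Assume A.1–A.3, the tuning above, and $p<p_-$. Let $\pi$ be any policy, even one that knows $\beta_1$ and $\beta_2$. If $\pi$ disagrees with Oracle-Bandit with positive probability, then it does so infinitely often with positive probability.*

*Consequently, take two instances that satisfy these hypotheses with the same covariate law, noise level, tuning and $p$, and whose supports are strictly nested. No single policy almost surely agrees with Oracle-Bandit from some round on in both instances.*

The next result shows that discounting costs nothing to first order. Primes refer to Oracle-Bandit.

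**Proposition 1.** *Assume A.1–A.3 and the tuning above. For every $p\in[0,1)$, we have $\mathbb E\sum_{t\ge1}|r_t-r_t'|\le Ct_0$, with $C$ independent of $d$. Moreover, as $T\to\infty$,*
$$\sum_{t\le T,\ t\notin\mathcal T}\mathbb E r_t\sim\frac{2\sigma^2}{\|\Delta\|}\int_H\|y\|^2f(y)\,dy\cdot\log T .$$
*The regret of the forced rounds does not depend on $p$.*

In Lemmas 2 and 3 and Proposition 1, constants depend only on $s,\phi,h,x_{\max},\sigma,a,\Lambda,q$, the nonzero coefficients and the law of $x_S$. Elsewhere, the instance, the schedule and $p$ are fixed, and constants may depend on them.

## 5. Key Steps of the Analysis

### 5.1 Oracle property for non-i.i.d. samples

**Lemma 1.** *Let $R_i=x_i^\top\beta+\epsilon_i$, where $\beta$ has support $S$. Suppose that $\hat\Sigma=\frac1n\sum v_ix_ix_i^\top$ is $\rho$-compatible, that $a\ge18\rho$, and that*
$$\lambda_0:=\Big\|\frac1n\sum v_ix_i\epsilon_i\Big\|_\infty\le\frac{\lambda}{8(1+\rho x_{\max}^2)} .$$
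*Then the 2sWL and oracle estimators both have $\ell_1$ error at most $9\rho\lambda$. They coincide if $\min_{j\in S}|\beta_j|\ge(a+9\rho)\lambda$.*

For a run of either algorithm, define
$$G_{k,t}=\sum_{i\le t,\,A_i=k}\frac{w_i}{w_t}\bar x_i\bar x_i^\top,\qquad M_{k,t}=\sum_{i\le t,\,A_i=k}\frac{w_i}{w_t}\bar x_i\epsilon_{i,k}.$$

**Lemma 2.** *There is $t_1\le Ct_0$ such that, for each $t\ge t_1$, the following hold on an event $\mathcal E_t\in\mathcal F_t$ of probability at least $1-Ct^{-4}$. We have $G_{k,t}\succeq ctI$ and $\|M_{k,t}\|\le C\sqrt{t\log t}$. If round $t+1$ is free, arm 1 is chosen exactly when $\bar x_{t+1}^\top\hat\Delta_t\ge0$, where*
$$\hat\Delta_t=\Delta+G_{1,t}^{-1}M_{1,t}-G_{2,t}^{-1}M_{2,t}.$$

### 5.2 The gap between two runs

Call two runs *twins* if each is MCP-Bandit or Oracle-Bandit, with the same tuning, $p$, covariates and noise. We allow one exception. For one fixed pair $(n_0,k)$, the second run may see an independent copy of $\epsilon_{n_0,k}$ on an event determined by $\mathcal F_{n_0-1}$ and $x_{n_0}$. Each run still sees i.i.d. noise.

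Primes now refer to the second twin. Let $I_t=\mathbf 1\{A_t\ne A_t'\}$, $D_t=\sum_{i\le t}I_i$ and $W_t=\sum_k\|M_{k,t}-M'_{k,t}\|$. Define the *gap*
$$Z_t=\frac{\Pi[(M_{1,t}-M'_{1,t})-(M_{2,t}-M'_{2,t})]}{\sqrt2\,\sigma}\in H .$$
Then $w_tZ_t$ is a martingale. Outside the exceptional round,
$$Z_{t+1}=(1-\alpha_t/t)Z_t+I_{t+1}N_{t+1}y_{t+1},\tag{2}$$
where $\alpha_t=t(1-w_t/w_{t+1})$, $y_t=\Pi\bar x_t$, and $N_t=\pm(\epsilon_{t,1}+\epsilon_{t,2})/(\sqrt2\sigma)$. Given $\mathcal F_t$ and $x_{t+1}$, the variable $N_{t+1}$ is standard normal. Set
$$\gamma=1-p,\qquad\delta_t=(\log t)^{-\gamma},\qquad\eta_t=t^{-5/4}+t^{-3/4}\mathbf 1\{t+1\in\mathcal T\}.$$
Then $\alpha_t/\delta_t\to p$ and $\sum_{t\ge n}\eta_t=O(n^{-1/4})$.

**Lemma 3.** *For twins, $(\mathbb ED_T^2)^{1/2}+\mathbb EW_T^2\le C(t_0+\log^2T)$.*

**Lemma 4.** *There are events $\mathcal G_t\in\mathcal F_t$ with $\mathbb P(\bigcup_{t\ge n}\mathcal G_t^c)\le Cn^{-1/30}$, and a constant $r_0>0$, such that the following hold on $\mathcal G_t$ for large $t$. Write $z=Z_t$. Then $\|z\|\le Ct^{1/20}$, and the measure $\mathbb P_t(I_{t+1}=1,\,y_{t+1}\in dy)$ has a density $\varphi_t$ on $H$ satisfying:*

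*(a) $\varphi_t(y)\le C\|y\|(\|z\|/t+\eta_t)\mathbf 1\{\|y\|\le C\}$;*

*(b) $\varphi_t(y)\ge c|y^\top z|/t-C\eta_t$ for $\|y\|\le r_0$;*

*(c) $\int_H\big|\varphi_t(y)-c_0|y^\top z|f(y)/t\big|\,dy\le o(1)\|z\|/t+C\eta_t$.*

*Here $c_0=2\sqrt2\sigma/\|\Delta\|$, and the $o(1)$ is deterministic.*

Fix $\kappa\le1$ with $\kappa\ne0$. For $L\ge1$, let $F_L(z)=(L^2+\|z\|^2)^{1/2}$ and $g_L=F_L^\kappa/\kappa$. For a function $g$ on $H$, write $\mathcal D_tg=t\,[\mathbb E_tg(Z_{t+1})-g(Z_t)]$.

**Lemma 5.** *On $\mathcal G_t$, with $z=Z_t$ and $F=F_L(z)$, uniformly in $L\ge1$,*
$$\mathcal D_tg_L=\|z\|F^{\kappa-2}\Big\{V(z)\Big[\nu(z)-(2-\kappa)\frac{\|z\|^2}{F^2}\Big]-\alpha_t\|z\|+o(1)+O(1/F)\Big\}+O(t\eta_t),$$
*where $V(z)=\frac{c_0}2\int_H|y^\top\hat z|^3f(y)\,dy$ lies between two positive constants. The first term is read as zero when $z=0$.*

### 5.3 Extinction and survival of disagreements

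**Proposition 2.** *If $p>p_+$, any twins satisfy $D_\infty<\infty$ almost surely.*

**Proposition 3.** *If $p<p_-$, any twins with $\mathbb P(Z_n\ne0)>0$ for some $n$ satisfy $\mathbb P(D_\infty=\infty)>0$.*

The proofs use three standard results.

- *Conditional Borel–Cantelli* (Williams [1991]). Almost surely, adapted events $B_t$ occur infinitely often if and only if $\sum_t\mathbb P_t(B_{t+1})=\infty$.
- *Lévy's zero–one law* (Williams [1991]). For $B\in\mathcal F_\infty$, we have $\mathbb P_t(B)\to\mathbf 1_B$ almost surely.
- *Robbins and Siegmund* [1971]. If nonnegative adapted sequences satisfy $\mathbb E_tU_{t+1}\le U_t+X_t-Y_t$, then $\sum Y_t<\infty$ almost surely on $\{\sum X_t<\infty\}$.

## 6. Conclusion

In this two-armed model, the strong oracle property of the estimator does not pass to the unweighted policy. A sufficiently strong discount restores it without changing the leading regret. For elliptical covariates, the critical exponent is $1-2/(3s-4)$.

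We have not settled the critical value itself, or the range $[p_-,p_+]$ for other symmetric laws. Theorems 1 and 2 concern a fixed instance and give no bound on the time of the last disagreement. More arms and arm-specific supports also remain open.

## Proof of Lemma 1

Consider any penalty $\sum_j\lambda_j|\beta_j|$ with $\lambda_j\in[0,\lambda]$ on $S$ and $\lambda_j\in[\lambda/2,\lambda]$ off $S$. Let $u$ be the error of a minimizer. Since $\lambda_0\le\lambda/8$, comparing its objective value with that of $\beta$ gives
$$\tfrac12u^\top\hat\Sigma u\le\tfrac98\lambda\|u_S\|_1-\tfrac38\lambda\|u_{S^c}\|_1 .$$
Hence $\|u_{S^c}\|_1\le3\|u_S\|_1$. Compatibility then yields $\|u_S\|_1\le\frac94\rho\lambda$, so $\|u\|_1\le9\rho\lambda$.

This bound applies to the first step. Since $a\ge18\rho$, the second-step penalties off $S$ are then at least $\lambda/2$, so it also applies to the second step.

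The oracle error $u$ satisfies $\|u\|_1^2/\rho\le u^\top\hat\Sigma u\le\lambda_0\|u\|_1$, so $\|u\|_1\le\rho\lambda_0$. At the oracle estimator, $\nabla\mathcal L$ vanishes on $S$. Its other entries are at most $\lambda_0(1+\rho x_{\max}^2)\le\lambda/8$ in absolute value.

Under the signal condition, the second-step penalties vanish on $S$. Moving from the oracle estimator by $u\ne0$ therefore raises the second-step objective by at least $\frac12u^\top\hat\Sigma u+\frac38\lambda\|u_{S^c}\|_1$, which is positive. □

## Proof of Lemma 2

There are three steps.

**1. Forced samples.** An entrywise perturbation of size $\phi^2/(32s)$ turns an $(s/\phi^2)$-compatible matrix into a $(2s/\phi^2)$-compatible one, because $\|u\|_1\le4\|u_S\|_1$ on the cone. Take an average of $n\ge q\log(dt)$ i.i.d. copies of $xx^\top$ or of $xx^\top\mathbf 1\{x\in\mathcal U_k\}$. By Hoeffding's inequality and A.2, it is $(2s/\phi^2)$-compatible except with probability $2d^2e^{-cn}\le Ct^{-5}$.

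For the forced samples, the Gaussian tail bound gives $\lambda_0\le C\sqrt{\log(dt)/n}$ except with probability $Ct^{-5}$. For large $\Lambda$ and then large $q$, Lemma 1 bounds the $\ell_1$ errors of the forced-sample estimates by $h/(8x_{\max})$. Their predicted reward difference is then accurate to $h/4$ for every user.

**2. All samples.** For $t\ge\max(2t_0,40)$, this accuracy holds at all times in $[t/2,t]$ except with probability $Ct^{-4}$. Every free round in $(t/2+1,t]$ whose covariate lies in $\mathcal U_k$ is then assigned to arm $k$. The interval contains at least $t/5$ free rounds, and $w_i/w_t\ge1/2$ on it.

By step 1, the weighted Gram matrix of arm $k$, divided by $t$, is $\rho$-compatible except with probability $Ct^{-4}$. This gives $G_{k,t}\succeq ctI$ and shows that the total weight $n$ lies in $[t/(\rho x_{\max}^2),t]$. In particular $\hat\Sigma$ is $\rho$-compatible.

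Each coordinate of $\sum_{i\le t}(w_i/w_t)\mathbf 1\{A_i=k\}x_i\epsilon_{i,k}$ is a sum of conditionally Gaussian terms with total variance at most $t\sigma^2x_{\max}^2$. Hence $\lambda_0\le C\sqrt{\log(dt)/t}$ and $\|M_{k,t}\|\le C\sqrt{t\log t}$, except with probability $Ct^{-4}$.

Since $t_0\ge\log d$, the signal condition of Lemma 1 holds for $t\ge Ct_0$. The all-sample estimator is then the oracle estimator, and its predicted difference is $\bar x^\top\hat\Delta_t$.

**3. Screening.** Enlarge $t_1$ so that $|\bar x^\top(\hat\Delta_t-\Delta)|\le h/4$ for every user. If the screening step selects an arm, that arm is truly better by more than $h/4$. The sign of $\bar x^\top\hat\Delta_t$ therefore selects the same arm. □

## Proof of Lemma 3

Let $e=\Delta/\|\Delta\|$ and write $\bar x=y+ue$ with $y\in H$. Enlarge $t_1$ so that $e^\top\hat\Delta_t\ge\|\Delta\|/2$ on $\mathcal E_t$, and put $\psi_t=\Pi\hat\Delta_t/(e^\top\hat\Delta_t)$. On $\mathcal E_t$, we have $\|\psi_t\|\le C\sqrt{\log t/t}$, and a free round goes to arm 1 exactly when $u\ge-y^\top\psi_t$.

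Thus, on $\mathcal E_t\cap\mathcal E_t'$ and for a free round $t+1$,
$$\varphi_t(y)=\int_{J_t(y)}f(y+ue)\,du,\tag{3}$$
where $J_t(y)$ is the interval between $-y^\top\psi_t$ and $-y^\top\psi_t'$. For a forced round, $\varphi_t=0$.

We have $\|G_{k,t}-G'_{k,t}\|\le CD_t$ and
$$G^{-1}M-G'^{-1}M'=G^{-1}(M-M')+G^{-1}(G'-G)G'^{-1}M'.\tag{4}$$
Since $f$ is bounded and has bounded support, it follows that
$$\mathbb E_tI_{t+1}\le C\|\psi_t-\psi'_t\|\le C(W_t/t+D_tt^{-4/3}).$$
The martingale $w_t(M_{k,t}-M'_{k,t})$ moves only at disagreements and in the exceptional round. Hence $\mathbb EW_t^2\le C(1+\mathbb ED_t)$.

Let $Q_t=\mathbb E(1+D_t)^2$. By Cauchy–Schwarz and Lemma 2, for $t\ge t_1$,
$$Q_{t+1}-Q_t\le3\,\mathbb E[(1+D_t)I_{t+1}]\le CQ_t^{3/4}/t+CQ_tt^{-4/3}.$$
Concavity gives $Q_{t+1}^{1/4}\le(1+Ct^{-4/3})Q_t^{1/4}+C/t$. Iterating from $Q_{t_1}\le(1+t_1)^2$ yields $Q_T^{1/4}\le C(\sqrt{t_0}+\log T)$, which proves both bounds. □

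## Proof of Lemma 4

Let $n_t=\sum_{i\le t}w_i/w_t$. Since $w$ is slowly varying, $n_t\sim t$. Define $\mathcal G_t$ as the part of $\mathcal E_t\cap\mathcal E_t'$ on which
$$D_t+W_t\le t^{1/20},\qquad\|G_{k,t}-\tfrac12n_tI\|+\|G'_{k,t}-\tfrac12n_tI\|\le t^{2/3}\quad(k=1,2).$$

We first bound the failure probability. By Lemma 3 and the inequalities of Markov and Doob, the first condition fails somewhere in $[2^j,2^{j+1}]$ with probability at most $Cj^22^{-j/20}$.

For the second condition, evenness of $f$ gives $\mathbb E[\bar x\bar x^\top\mathbf 1\{k\text{ is optimal}\}]=I/2$. Hoeffding's inequality controls the Gram matrix of the optimal policy. The matrix $G_{k,t}$ differs from it by at most a constant times the number of suboptimal choices. That number has expectation $O(\sqrt{t\log t})$, by Lemma 2 and boundedness of $f$. Markov's inequality at dyadic times now gives the stated bound.

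On $\mathcal G_t$ we have $n_tG_{k,t}^{-1}=2I+O(t^{-1/3})$. The derivative of $\theta\mapsto\Pi\theta/(e^\top\theta)$ at $\Delta$ is $\Pi/\|\Delta\|$. Together with (4), these facts give
$$\psi_t-\psi_t'=c_0Z_t/n_t+O(t^{-5/4}).$$

For a free round, substitute this into (3). Part (a) follows from the upper bound on $f$, and part (b) from its lower bound near the origin. Part (c) follows by dominated convergence, because $J_t(y)$ lies within $C\sqrt{\log t/t}$ of zero and $f$ is continuous at almost every point of $H$.

For a forced round, all three claims hold because $\|z\|/t\le C\eta_t$. □

## Proof of Lemma 5

Put $z^-=(1-\alpha_t/t)z$. We have
$$\nabla g_L=F^{\kappa-2}z,\qquad\nabla^2g_L=F^{\kappa-2}\big(I-(2-\kappa)zz^\top/F^2\big),\qquad\|\nabla^3g_L\|\le CF^{\kappa-3},$$
with $C$ independent of $L$. The discount in (2) contributes
$$g_L(z^-)-g_L(z)=-(\alpha_t/t)\|z\|^2F^{\kappa-2}+O(\eta_t).$$

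For the jump, expand $g_L(z^-+Ny)$ to second order. The linear term has mean zero given $y$. Since $F_L(z^-)\le(1+\|\xi\|)F_L(z^-+\xi)$ for all $\xi$, and $y$ is bounded, the remainder has mean $O(F^{\kappa-3})$. Replacing $z^-$ by $z$ in the Hessian causes an error of the same order. The jump therefore contributes
$$\int_H\Big[\tfrac12y^\top\nabla^2g_L(z)\,y+O(F^{\kappa-3})\Big]\varphi_t(y)\,dy .$$
Lemma 4(a), Lemma 4(c) and definition (1) give the result. □

## Proof of Proposition 2

There are three steps:

1. The gap spends enough time in a fixed ball.
2. If the gap is very small infinitely often, the disagreements end.
3. The gap is very small infinitely often.

**Step 1.** We have $\gamma(s-2+\nu_+)<1$. Choose $\kappa<2-\nu_+$, with $\kappa\ne0$, such that $\gamma(m+1-\kappa)<1$. Note that $\kappa<1$.

Apply Lemma 5 with $L=1$, once with exponent $\kappa$ and once with exponent 1. There is $K\ge1$ such that, on $\mathcal G_t$ for large $t$,
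$$\mathcal D_tg_1\le C\mathbf 1\{\|z\|\le K\}-c\|z\|^{\kappa-1}\mathbf 1\{\|z\|>K\}+Ct\eta_t,$$
$$\mathcal D_tF_1\le C-c\,\delta_t\|z\|+Ct\eta_t .$$
The second line uses $p>0$. Choose $K'$ so that $C-c\delta_t\|z\|\le-1$ when $\|z\|\ge K'/\delta_t$. When $K<\|z\|<K'/\delta_t$, we have $\|z\|^{\kappa-1}\ge c\,\delta_t^{1-\kappa}$.

For a sufficiently small $c_1>0$, define
$$U_t=\delta_t^m\big[g_1(Z_t)-g_1(0)+c_1\delta_t^{1-\kappa}F_1(Z_t)\big]\ge0 .$$
Since $\delta_t$ decreases, the preceding bounds give
$$\mathbb E_tU_{t+1}\le U_t-c\,\delta_t^{m+1-\kappa}/t+C\delta_t^m\mathbf 1\{\|Z_t\|\le K\}/t+C\eta_t .$$
Almost surely this inequality fails for only finitely many $t$, so the exceptions can be absorbed into the positive term. The series $\sum\delta_t^{m+1-\kappa}/t$ diverges. The Robbins–Siegmund theorem therefore forces
$$\sum_t\delta_t^m\mathbf 1\{\|Z_t\|\le K\}/t=\infty\quad\text{almost surely.}\tag{5}$$

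**Step 2.** Suppose $\|Z_t\|\le\varepsilon\delta_t$. Until the next disagreement, $Z_i=(w_t/w_i)Z_t$. By Lemma 4(a), the conditional probability that this disagreement occurs before some $\mathcal G_i$ with $i\ge t$ fails is at most
$$C\sum_{i\ge t}\Big(\frac{\varepsilon\delta_tw_t}{iw_i}+\eta_i\Big)\le C\varepsilon+o(1).$$
Here we used $\int_\ell^\infty e^{\ell^p-u^p}du\sim\ell^{1-p}/p$. Fix $\varepsilon$ so that the bound is at most $1/2$ for large $t$.

Let $B_n=\{D_\infty<\infty\}\cup\bigcup_{i\ge n}\mathcal G_i^c$. Then $\mathbb P_t(B_n)\ge1/2$ at every large time $t\ge n$ with $\|Z_t\|\le\varepsilon\delta_t$. If there are infinitely many such times, Lévy's zero–one law shows that $B_n$ occurs for every $n$. Since $\mathcal G_i$ holds eventually, this implies $D_\infty<\infty$ almost surely on that event.

**Step 3.** Suppose $\mathcal G_t$ holds and $\varepsilon\delta_t<\|z\|\le K$, where $z=Z_t$. Take $y$ with measure $|y^\top z|\mathbf 1\{\|y\|\le r_0\}\,dy$ and an independent standard normal $N$. Then $\xi=Ny$ has density
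$$\frac{|\xi^\top z|}{\sqrt{2\pi}}\int_{|u|\ge\|\xi\|/r_0}e^{-u^2/2}|u|^{-m-1}du\ \ge\ c\,|\xi^\top z|\,\|\xi\|^{-m}\qquad(\|\xi\|\le2K).$$
On the ball of radius $\varepsilon\delta_{t+1}/4$ about $-z^-$, we have $|\xi^\top z|\ge\|z\|^2/4$ and $\|\xi\|\le2\|z\|$. The density there is at least $c\|z\|^{2-m}$, which is bounded below because $m\ge2$ and $\|z\|\le K$. By Lemma 4(b),
$$\mathbb P_t(\|Z_{t+1}\|\le\varepsilon\delta_{t+1})\ge c\,\delta_t^m/t-C\eta_t .$$

If $\|Z_t\|>\varepsilon\delta_t$ held for all large $t$, then by (5) these probabilities would have an infinite sum. This contradicts conditional Borel–Cantelli. Hence $\|Z_t\|\le\varepsilon\delta_t$ infinitely often almost surely, and step 2 completes the proof. □

## Proof of Proposition 3

We have $\gamma(s-2+\nu_-)>1$. Choose $b\in(1,m)$ and $\kappa\in(2-\nu_-,1)$, with $\kappa\ne0$, such that
$$\gamma(b+1-\kappa)>1.\tag{6}$$
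There are four steps. The first two construct Lyapunov functions at large and small scales. The third combines them, and the fourth provides a starting point. All drift bounds hold on $\mathcal G_t$ for large $t$, with $z=Z_t$ and $\delta=\delta_t$.

**Step 1.** Since $\nu(z)-(2-\kappa)\ge\nu_--2+\kappa>0$, Lemma 5 lets us fix $L$ so large that, with $F=F_L(z)$,
$$\mathcal D_tg_L\ge c\|z\|F^{\kappa-2}-\alpha_t\|z\|^2F^{\kappa-2}-Ct\eta_t .$$
With $\tilde F=F_{1/\delta}(z)$, the same lemma gives
$$\mathcal D_tg_{1/\delta}\le C\delta^{1-\kappa}-\alpha_t\|z\|^2\tilde F^{\kappa-2}+Ct\eta_t .$$
Define
$$\Theta_\delta(z)=g_{1/\delta}(z)-g_L(z)=\int_L^{1/\delta}l\,(l^2+\|z\|^2)^{\kappa/2-1}dl\in[0,1/\delta].$$

The discount contributes $\alpha_t\|z\|^2(F^{\kappa-2}-\tilde F^{\kappa-2})$ to $\mathcal D_t\Theta_\delta$, and $\alpha_t\le C\delta$. If $\|z\|\le c_2/\delta$ for a small constant $c_2$, this term is at most half of $c\|z\|F^{\kappa-2}$. Otherwise, the mean value theorem bounds it by $C\delta^{-1}\|z\|^{\kappa-2}\le C\delta^{1-\kappa}$. Thus
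$$\mathcal D_t\Theta_\delta\le-c\|z\|F^{\kappa-2}+C\delta^{1-\kappa}+Ct\eta_t.\tag{7}$$

**Step 2.** Let $\Phi(z)=(\|z\|^{-b}-1)_+$. Lemma 4(a), with the change of variables used in the previous proof, shows that $\mathbb P_t(I_{t+1}=1,\,N_{t+1}y_{t+1}\in d\xi)$ has density at most
$$C(\|z\|/t+\eta_t)\,\|\xi\|^{1-m}e^{-c\|\xi\|^2}.$$
Because $1<b<m$, the following integral converges, and scaling gives
$$\int_H\|z+\xi\|^{-b}\|\xi\|^{1-m}d\xi=C\|z\|^{1-b}.$$
If $\|z^-\|\ge2$, then $\Phi(z^-+\xi)$ vanishes unless $\|\xi\|\ge\|z^-\|/2$. Also, Lemma 4(b) gives $\mathbb E_tI_{t+1}\ge c\|z\|/t-C\eta_t$.

Adding the contributions of the discount, of arriving at a new point, and of leaving the current point, we obtain for $z\ne0$
$$\mathcal D_t\Phi\le C\alpha_t\|z\|^{-b}\mathbf 1\{\|z\|\le2\}+C\|z\|^{2-b}e^{-c\|z\|^2}-c\|z\|\Phi(z)+Ct\eta_t(1+\|z\|^{-b}).$$
Choose $K$ large and $c_3$ small. When $K\delta\le\|z\|\le c_3$, the first three terms sum to at most $\|z\|^{1-b}(C/K+Cc_3-c/2)\le0$. When $\|z\|>c_3$, they sum to at most $C\|z\|F^{\kappa-2}$. Hence
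$$\mathcal D_t\Phi\le C\|z\|F^{\kappa-2}+Ct\eta_t\delta^{-b}\qquad\text{whenever }\|z\|\ge K\delta.\tag{8}$$

**Step 3.** For a large constant $C_1$, define
$$U_t=\delta_t^b\Phi(Z_t)+C_1\Big[\delta_t^b\Theta_{\delta_t}(Z_t)+\frac{\delta_t^{b-\kappa}}{b-\kappa}\Big]\ge0 .$$
Since $\partial_\delta\Theta_\delta\ge-\delta^{-1-\kappa}$, this expression is nondecreasing in $\delta$ for fixed $Z_t$. By (7) and (8), on $\mathcal G_t\cap\{\|Z_t\|\ge K\delta_t\}$,
$$\mathbb E_tU_{t+1}\le U_t+C\delta_t^{b+1-\kappa}/t+C\eta_t .$$
The added terms are summable by (6). Moreover, $U_t\le C\delta_t^{b-1}$ when $\|Z_t\|\ge1$, while $U_t\ge K^{-b}/2$ when $\|Z_t\|<K\delta_t$ and $t$ is large.

Let $\tau_n$ be the first time in $(n,2n]$ at which $\|Z_t\|\ge1$, and let $\tau_n=\infty$ if there is none. Start at $\tau_n$, and stop as soon as $\|Z_t\|<K\delta_t$ or $\mathcal G_t$ fails. By optional stopping, the conditional probability of stopping with $\|Z_t\|<K\delta_t$ tends to zero uniformly as $n\to\infty$.

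If the process never stops, then
$$\sum_t\mathbb E_tI_{t+1}\ge\sum_{t\ge\tau_n}(c\,\delta_t/t-C\eta_t)=\infty,$$
because $\gamma\le1$. Conditional Borel–Cantelli then gives $D_\infty=\infty$. Therefore
$$\mathbb P(D_\infty=\infty)\ge(1-o(1))\,\mathbb P(\tau_n<\infty)-Cn^{-1/30}.\tag{9}$$

**Step 4.** The martingale $w_tZ_t$ is not identically zero, so $\mathbb E\|Z_t\|\ge c/w_t$ for large $t$. Since $p<1$, we have $w_t=t^{o(1)}$. Lemmas 3 and 4 give $\mathbb E[\|Z_t\|\mathbf 1_{\mathcal G_t^c}]\le Ct^{-1/60}\log t$, which is negligible in comparison.

For $\|y\|\ge r_0/2$, the probability that $\|z^-+Ny\|\ge1$ is bounded below uniformly in $z$, because $\max_\pm\|z^-\pm Ny\|\ge\|Ny\|$. Lemma 4(b) now yields
$$\mathbb E\sum_{n\le t<2n}I_{t+1}\mathbf 1\{\|Z_{t+1}\|\ge1\}\ge n^{-o(1)} .$$
The sum is at most $D_{2n}\mathbf 1\{\tau_n<\infty\}$. By Cauchy–Schwarz and Lemma 3, $\mathbb P(\tau_n<\infty)\ge n^{-o(1)}$. The right side of (9) is thus positive for large $n$. □

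## Proof of Theorem 1

Part (i) is Proposition 2.

For part (ii), we first show that a disagreement is possible. Fix $t$ such that round $t+1$ is free and each arm has at least $s$ forced samples. Given the covariates, with positive probability all rewards through round $t$ are so small that every 2sWL estimate at time $t$ is zero and neither algorithm can select an arm by screening in round $t+1$. On this event MCP-Bandit chooses arm 1.

For each of the finitely many possible allocations, every $S$-coordinate of the oracle's estimate of $\beta_1-\beta_2$ is a nonzero linear function of the Gaussian rewards. These coordinates are therefore almost surely nonzero. By evenness of $f$, Oracle-Bandit chooses arm 2 with conditional probability $1/2$.

Hence some round $n$ is the first disagreement with positive probability. On that event, (2) gives $Z_n=N_ny_n\ne0$ almost surely, and Proposition 3 applies.

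Finally, if $f$ is radial, the ratio in (1) depends only on the uniform law of directions in $H$. We may compute it with a standard Gaussian vector:
$$\nu=\frac{\mathbb E|N|^3+(m-1)\mathbb E|N|}{\mathbb E|N|^3}=\frac{m+1}2=\frac s2 .$$
Substitution gives $p_\pm=1-2/(3s-4)$. □

## Proof of Theorem 2

Choose $n_0$ and $k$ such that the following event $B$ has positive probability: in round $n_0$, Oracle-Bandit chooses arm $k$ and $\pi$ chooses the other arm. This event is determined by $\mathcal F_{n_0-1}$ and $x_{n_0}$.

On $B$, replace $\epsilon_{n_0,k}$ by an independent copy $\epsilon^*$, and run a second Oracle-Bandit on the modified noise. The modified noise has the original law. The trajectory of $\pi$ is unchanged, since $\pi$ does not observe the replaced variable.

Suppose that $\pi$ almost surely disagreed with Oracle-Bandit only finitely often. It would then do so with both oracle runs, and these runs would eventually agree almost surely. However, they are twins, and on $B$,
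$$Z_{n_0}=\pm\frac{(\epsilon_{n_0,k}-\epsilon^*)\,y_{n_0}}{\sqrt2\sigma}\ne0\quad\text{almost surely.}$$
This contradicts Proposition 3.

For the second claim, let $S'\subsetneq S$ be the two supports. By the first claim, the policy would have to copy the corresponding Oracle-Bandit in every round under each instance. Over any finite horizon, the two laws of covariates and rewards are mutually absolutely continuous. The two oracle algorithms would therefore agree almost surely on common data.

Consider the small-reward event from the proof of Theorem 1. One estimated difference is nonzero on $S\setminus S'$ and the other vanishes there, so they are not positive multiples of each other. Since $x_S$ has a positive density near the origin, the two algorithms disagree in the next round with positive probability. This is a contradiction. □

## Proof of Proposition 1

We have $|r_{t+1}-r'_{t+1}|=|\bar x_{t+1}^\top\Delta|\,I_{t+1}$. On $\mathcal E_t\cap\mathcal E_t'$, a disagreement requires $|\bar x_{t+1}^\top\Delta|\le C\sqrt{\log t/t}$. Summing over dyadic blocks and applying Lemma 3,
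$$\mathbb E\sum_t|r_t-r_t'|\le Ct_1+C\sum_{j\ge0}\sqrt{j+1}\,2^{-j/2}\,\mathbb ED_{2^{j+1}}\le Ct_0 .$$

For a free round, on $\mathcal E_t$, the suboptimal arm is chosen when $u$ lies between $0$ and $-y^\top\psi_t$. This costs $\|\Delta\||u|$. Dominated convergence gives
$$\mathbb E_tr_{t+1}=\frac{\|\Delta\|}2\int_H(y^\top\psi_t)^2f(y)\,dy+o(1)\|\psi_t\|^2 .$$
On $\mathcal G_t$,
$$\psi_t=\frac{2\Pi(M_{1,t}-M_{2,t})}{t\|\Delta\|}+o(1)\frac{\|M_{1,t}\|+\|M_{2,t}\|}t .$$
Each round contributes to exactly one arm, so $M_{1,t}-M_{2,t}$ has covariance $\sigma^2\sum_{i\le t}(w_i/w_t)^2I\sim\sigma^2tI$. Since $\mathbb E\|M_{k,t}\|^4\le Ct^2$, restricting to $\mathcal G_t$ changes its second moments by $o(t)$.

The events $\mathcal E_t\setminus\mathcal G_t$ and $\mathcal E_t^c$ contribute $O(t^{-31/30}\log t)$ and $O(t^{-4})$ to $\mathbb Er_{t+1}$. Therefore, along free rounds,
$$t\,\mathbb Er_{t+1}\to\frac{2\sigma^2}{\|\Delta\|}\int_H\|y\|^2f(y)\,dy .$$
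Summing over $t$ and using $\sum_{t\in\mathcal T}1/t<\infty$ proves the formula. The forced decisions do not involve $p$. □

## Reference

Ariu, K., Abe, K., and Proutière, A. Thresholded Lasso bandit. *ICML*, 2022.

Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68(1), 2020.

Esfandiari, H., Kalavasis, A., Karbasi, A., Krause, A., Mirrokni, V., and Velegkas, G. Replicable bandits. *ICLR*, 2023.

Fan, J., Xue, L., and Zou, H. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42(3), 2014.

Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

Georgiou, N., Menshevikov, M. V., Mijatović, A., and Wade, A. R. Anomalous recurrence properties of many-dimensional zero-drift random walks. *Advances in Applied Probability*, 48(A), 2016.

Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 3(1), 2013.

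Lamperti, J. Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications*, 1, 1960.

Liu, J. and Song, Y. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

Russac, Y., Vernade, C., and Cappé, O. Weighted linear bandits for non-stationary environments. *NeurIPS*, 2019.

Wang, X., Wei, M. M., and Yao, T. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*, 2018.

Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Zhang, C.-H. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38(2), 2010.
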